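# Sums and Selectors: The Aggregation Functions of Persistent DAG-Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming is a main tool for enforcing soft local consistencies on global cost functions. Allouche et al. formalized it through DAG-filters, whose vertices may aggregate costs with any associative and commutative operator. Yet all their filters use only $\min$ and $+$. We ask what the other operators can do.

We work with integer costs, $\top=\infty$, and *persistent* filters, which still compute minima after unary costs are extended into them. The tractability of filters rests on this property, and we show that it does not follow from the original definition. We prove that, whatever its operator, a non-constant vertex behaves in one of two ways. Either it adds children with disjoint scopes, up to a constant, or it takes its optimal tuple from a single child whenever the optima are unique by a sufficient margin. If the operator is monotone, the vertex is a sum, a minimum or a maximum.

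The additional operators are useful. For some constraints on $n$ variables, $\max$ reduces the filter size from $2^{\Omega(n)}$ to $O(n)$. For some cost functions, monotone operators need size $2^{n^{\Omega(1)}}$, whereas one bitwise XOR vertex gives polynomial size. However, no operator saves a single addition for the hard AllDifferent constraint on $n$ variables and $n$ values, which needs exactly $n(2^{n-1}-1)$. Tractable projection-safety therefore does not imply polynomial DAG-filterability by persistent filters.

## 1. Introduction

Soft arc consistency algorithms move costs between a global cost function and the unary cost functions on its scope. After each move, the modified function has to be minimized again. Allouche et al. [1] call a global cost function *tractable projection-safe* if this can always be done in polynomial time. Their main sufficient condition is the existence of a polynomial *DAG-filter*, a directed acyclic graph that computes the minimum bottom-up and keeps its shape when costs are moved.

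Each vertex of a DAG-filter may have its own associative and commutative operator. The operator need not be monotone, and it has to distribute over minimization only on the values that the children of that vertex take. This freedom is never used in [1], where all filters are built from $\min$ and $+$. It is also an obstacle to finding necessary conditions for DAG-filterability, a problem that [1] leaves open: an arbitrary operator on unbounded integers might hide an entire optimization algorithm.

In this paper, we ask which aggregations a DAG-filter can perform, and whether they make filters smaller. We answer both questions for integer costs with $\top=\infty$, and for persistent filters, which remain correct under all unary extensions.

We first show that each non-constant vertex is a *sum* or a *selector* (Theorem 1). With a monotone operator, a vertex that is not a sum computes $\min$ or $\max$ (Theorem 2). Structure theorems are known for operators that satisfy further axioms everywhere, such as fair valuation structures [5] and idempotent monotone operators on chains [7]. Theorem 1 assumes none of these axioms.

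We then show that both $\max$ and a non-monotone selector can carry out general Boolean computations inside a filter (Theorems 3 and 5). This gives two exponential gaps (Theorems 4 and 6). Jukna and Seiwert [10] showed that $\max$ gates speed up $(\min,+)$ circuits exponentially for minimum spanning trees. Their circuit is not a filter, because its intermediate values are bottleneck distances, which are not minima of cost functions under unary extensions.

Finally, we use Theorem 1 to prove a lower bound that holds for all operators. Jerrum and Snir [9] proved that $(\min,+)$ circuits need $n(2^{n-1}-1)$ additions for the assignment problem. Hertrich and Stargalla [8] recently obtained a bound of about $2^{0.918n}$ when positive scalar multiplications are also allowed. Neither result covers circuits with both $\min$ and $\max$, or with non-monotone gates. We show that the exact Jerrum–Snir bound holds for every persistent filter of AllDifferent (Theorem 7).

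Section 2 fixes the definitions, and Section 3 classifies the aggregation functions. Sections 4 and 5 study $\max$ and XOR. Section 6 proves the lower bound, and Section 7 concludes.

## 2. Background

### 2.1 Cost functions and loads

Costs belong to $M=\mathbb N\cup\{\infty\}$, and variables have finite non-empty domains. A cost function with scope $S$ maps the tuples over $S$ to $M$. It is a *constraint* if it takes only the values $0$ and $\infty$. A global cost function is a parameterized family of cost functions, whose finite costs we assume to have polynomially many bits.

A *load* $c$ assigns a cost $c_x(v)\in\mathbb N$ to each value $v$ of each variable $x$. For a tuple $\ell$, let $c(\ell)$ be the sum of the loads of its values. For a cost function $V$, let
$$h_V(c)=\min_\ell\,\bigl(V(\ell)+c(\ell)\bigr).$$

A unary extension adds a load. Projecting $a$ from one value of $x$ amounts to extending $a$ to the other values of $x$ and subtracting $a$ from every tuple. When the minimum is compared with a threshold, deleting a value amounts to giving it a large load. Hence a global cost function $W$ is tractable projection-safe iff $h_W(c)$ is computable in polynomial time.

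The function $h_V$ determines $V$. Indeed, $V(\ell)$ is the limit of $h_V(c)$ when $c$ is zero on the values of $\ell$ and tends to infinity on all other values.

### 2.2 Persistent DAG-filters

**Definition 1 (Persistent filter).** A *persistent filter* for $W$ is a finite rooted DAG in which each vertex $u$ carries a cost function $\omega_u$ with scope $S_u$. We write $h_u$ for $h_{\omega_u}$. The root carries $W$, and each leaf has at most one variable. Each internal vertex $u$, with children $1,\dots,k$, has scope $S_1\cup\dots\cup S_k$. It also has an associative and commutative operator $\circ$ on $M$, which may depend on $u$, such that for every load $c$ and tuple $\ell$,
$$\omega_u(\ell)+c(\ell)=\bigl(\omega_1(\ell[S_1])+c(\ell[S_1])\bigr)\circ\dots\circ\bigl(\omega_k(\ell[S_k])+c(\ell[S_k])\bigr),\tag{1}$$
$$h_u(c)=h_1(c)\circ\dots\circ h_k(c).\tag{2}$$

The *size* of a filter is its number of edges. A family of filters is *polynomial* if it can be built, and evaluated bottom-up under any load, in polynomial time. By (2), a global cost function with polynomial persistent filters is tractable projection-safe.

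A filter is *monotone* if its operators are non-decreasing, as they are in valuation structures [13]. It is a *min–sum filter* if each internal vertex is a minimum of children with equal scopes or a sum of children with disjoint scopes. Vertices of these two kinds always satisfy (1) and (2).

The safe DAG-filters of [1] are required to satisfy (2) only for $c=0$. Theorem 5 of [1] asserts that the requirements then survive every extension, which would give persistence. This is true for the min–sum filters constructed there, but not in general.

**Example 1.** Let $F$ be a set of clauses of the form $x\vee y$. Let $W$ be the cost function W_2SAT$(S,F,\gamma)$ of [1], which charges $\gamma$ when $F$ is violated. For each clause $C$, the function W_2SAT$(S,\{C\},\gamma)$ has a small min–sum filter. The function $W$ is their maximum.

A root with operator $\max$ commutes with projections and extensions. It also satisfies (2) at $c=0$, since the all-true tuple has cost zero everywhere. So this filter is safe in the sense of [1].

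Now let $F$ be a triangle, let $\gamma=2$, and load each value *true* with $1$. Every child has minimum $1$, but $W$ has minimum $2$. For general $F$ and large $\gamma$, this minimization is the vertex cover problem. Persistence therefore has to be required explicitly.

### 2.3 Shifts and sharp loads

A vertex is *live* if its scope is non-empty and its cost function is not identically $\infty$. For any other vertex, $h_u$ is constant.

To *shift* a load by a vector $\alpha$ of non-negative integers is to add $\alpha_x$ to the load of every value of $x$, for each $x$. At a live vertex, this increases $h_u$ by $\alpha(S_u)=\sum_{x\in S_u}\alpha_x$. A shift is *uniform* if all $\alpha_x$ are equal.

**Definition 2.** Let $u$ be a live internal vertex.

- A load is *sharp at $u$* if, for $u$ and for each of its live children, one tuple is cheaper than every other by at least $|S_u|$.
- The vertex $u$ is a *selector* if, under every load that is sharp at $u$, some live child with scope $S_u$ has the same optimal tuple as $u$.
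- The vertex $u$ is a *sum vertex* if the scopes of its live children partition $S_u$, and $\omega_u$ is the sum of their cost functions plus an integer constant.

**Lemma 1.** *Consider a filter on $n$ variables with domains contained in $\{0,\dots,d\}$, and a bijection $\pi$ from the variables to $\{1,\dots,n\}$. There is a load $c^\pi$ that is sharp at every live internal vertex and has the following property. The optimal tuple of each live vertex is its lexicographically least tuple of finite cost, with variables read in increasing order of $\pi$.*

*Proof.* Let $F$ be the largest finite cost in the filter. Put $B=2(F+n+d)+1$ and $c^\pi_x(v)=vB^{\,n+1-\pi(x)}$. If two tuples first differ at a variable of weight $B^i$, the load of the larger exceeds that of the smaller by at least
$$B^i-d(B^{i-1}+\dots+B)\ge B^i/2\ge F+n.\qquad\square$$

## 3. Aggregation Functions of Persistent Filters

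In this section, $u$ is a live internal vertex of a persistent filter, $S=S_u$ and $n=|S|$. The live children of $u$ are numbered $1,\dots,k$. We write $\kappa$ for the $\circ$-product of the constant values of the other children, and omit $\kappa$ if there are none. The symbol $\prod$ refers to $\circ$, and $t^{\circ i}$ is the product of $i$ copies of $t$. We say that $s$ *divides* $t$ if $t=s$ or $t=s\circ w$ for some $w\in M$.

### 3.1 Arbitrary operators

A vertex that fails to select imposes a finite-difference identity on its operator. Since the semigroup consists of the integers and $\infty$ only, this identity will force the operator to be additive.

**Theorem 1.** *Every live internal vertex of a persistent filter is a sum vertex or a selector.*

*Proof.* Suppose that $u$ is not a selector, and fix a sharp load that witnesses this. Let $m$ and $\ell$ be the minimum and the optimal tuple of $u$, and let $a_j$ and $\ell_j$ be those of child $j$. Each set
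$$T_j=\{x\in S_j:\ell_j[x]=\ell[x]\}$$
is a proper subset of $S$.

Take $z,\alpha\in\mathbb N^S$ with $z(S)\le n$. Add $z_x$ to the load of the value $\ell[x]$, for each $x$, and shift by $\alpha$. By sharpness, $\ell$ and all the $\ell_j$ remain optimal. So (2) gives
$$m+z(S)+\alpha(S)=\kappa\circ\prod_{j=1}^k\bigl(a_j+z(T_j)+\alpha(S_j)\bigr).\tag{3}$$
The left side is not constant, so $k\ge1$. A unit of $z$ placed outside $T_1$ changes the left side but not the first live factor, so $k\ge2$.

*Step 1: an identity.* For every integer $t\ge m$,
$$\prod_{B\subseteq S,\ |B|\text{ even}}(t+|B|)=\prod_{B\subseteq S,\ |B|\text{ odd}}(t+|B|).\tag{4}$$
To see this, fix $\alpha$ with $\alpha(S)=t-m$, and expand $t+|B|$ by (3), with $z$ the indicator vector of $B$. Toggling a variable outside $T_j$ pairs even sets with odd sets and leaves the factor of child $j$ unchanged. The two expansions thus have the same factors.

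*Step 2: divisors of powers.* Let $\Phi_t$ be the set of elements that divide some power of $t$. A product belongs to $\Phi_t$ iff all its factors do.

For $s\ge m$, each of $s,\dots,s+n$ occurs on exactly one side of (4) taken at $s$. So if $\Phi_t$ contains $n$ of these integers, it contains the remaining one. Consequently, if $\Phi_t$ contains $n$ consecutive integers that are at least $m$, it contains every integer from $m$ on.

Let $t\ge t_1:=2m+n$. Choose $x\in S\setminus T_1$ and $y\in S_1$. For $0\le i<n$, use (3) with $z_x=i$, $\alpha_y=t-m-i$ and all other entries zero. It shows that $a_1+t-m-i$ divides $t$. These are $n$ consecutive integers, each at least $m$. Thus $\Phi_t$ contains every integer from $m$ on.

Since $s\in\Phi_t$ implies $\Phi_s\subseteq\Phi_t$, all the sets $\Phi_t$ with $t\ge t_1$ are equal to one semigroup $\Phi$. It contains $\kappa$, and it misses only finitely many elements of $M$.

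*Step 3: if some integer $g\ge t_1$ has infinitely many distinct powers, then $u$ is a sum vertex.* Map $\Phi$ to its abelian group of fractions. Two elements $s,s'$ have the same image iff $s\circ w=s'\circ w$ for some $w\in\Phi$.

If the image of $g$ had finite order $r$, we would have $g^{\circ(r+1)}\circ w=g\circ w$ for some $w$ dividing a power $g^{\circ i}$. This would give $g^{\circ(r+1+i)}=g^{\circ(1+i)}$, which is excluded. So the image of $g$ has infinite order. As $\mathbb Q$ is divisible, there is a homomorphism $\varphi:\Phi\to(\mathbb Q,+)$ with $\varphi(g)=1$.

Applying $\varphi$ to (4) shows that its $n$-th finite difference vanishes from $m$ on. Hence $\varphi$ agrees there with a polynomial. Since $\varphi(g^{\circ i})=i$, this polynomial takes all but finitely many positive integer values at integer arguments. Its degree must be one, so $\varphi(t)=\lambda t+\mu$ for all $t\ge m$, with $\lambda\ne0$.

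Now take any load $c'$ and any shift $\alpha$ whose entries are at least $m$. Applying $\varphi$ to (2) gives
$$\lambda\bigl(h_u(c')+\alpha(S)\bigr)+\mu=\varphi(\kappa)+\sum_{j=1}^k\Bigl(\lambda\bigl(h_j(c')+\alpha(S_j)\bigr)+\mu\Bigr).$$
Comparing the coefficients of each $\alpha_x$ shows that the $S_j$ partition $S$. It follows that $h_u-\sum_jh_j$ is constant. Since $h_V$ determines $V$, the vertex $u$ is a sum vertex.

It remains to derive a contradiction when every integer $t\ge t_1$ has finitely many powers. In that case, so does every element of $M$, since an infinite set of powers would include such an integer.

*Step 4: a finite group.* Each $t\ge t_1$ has an idempotent power, and $\Phi$ is the set of divisors of this idempotent. Idempotents that divide each other are equal, so it is the same element $e$ for all these $t$.

The set $G=e\circ\Phi=\{s\in\Phi:e\circ s=s\}$ is an abelian group with identity $e$, because every element of $\Phi$ divides $e$. The factor $t+n$ occurs exactly once in (4). Hence, for $t\ge m$, the element $e\circ(t+n)$ belongs to the subgroup generated by $e\circ t,\dots,e\circ(t+n-1)$. Thus $G$ is finitely generated. Its elements have finite order, so $G$ is finite.

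We use two facts.

- (a) If $s\in G$ divides $t\in\Phi$, then $t\in G$. Indeed, $e\circ t=t$.
- (b) If $s\in\Phi\setminus G$ and $w\ge t_1$ is an integer, then $s\circ w$ does not divide $s$. Otherwise every $s\circ w^{\circ i}$ would divide $s$. In particular $s\circ e$ would, contradicting (a).

*Step 5: the contradiction.* Apply a large uniform shift, which turns $m$ into $p$ and $a_j$ into $b_j$. Choose it so that $p$ exceeds every integer in $G$, every $b_j$ is at least $t_1$, and $b_j<p$ whenever $S_j\ne S$. Equation (3) also holds with $p,b_j$ in place of $m,a_j$.

Suppose that all $b_j<p$. Shifting one variable then expresses every integer $t\ge p$ as a product of $\kappa$ and of integers smaller than $t$. So the commutative semigroup $M$ is finitely generated. Each generator has finitely many powers, so $M$ is finite, which is absurd.

After renumbering, we may therefore assume that $\delta:=b_1-p\ge0$, and so $S_1=S$. Let $t>p$. By (3) with $z=0$, the product of $t+\delta$ and some integer $w\ge t_1$ divides $t$. With one unit of $z$ outside $T_1$, the same holds for $t+\delta-1$. Since $t\notin G$, fact (b) gives $\delta\ge2$. Every integer from $\delta^2$ on is a sum of copies of $\delta$ and $\delta-1$. By transitivity,
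$$s\text{ divides }t\quad\text{for all integers }t>p\text{ and }s\ge t+\delta^2.\tag{5}$$

Put $\delta'=b_2-p$. Shifting a variable of $S_2$ shows that $(t+\delta)\circ(t+\delta')$ divides $t$ for all $t\ge p$. Let
$$C=\max(\delta,\delta')+\delta^2,\qquad q=p+1+|\delta'|.$$
For $t\ge q$, the integer $t+C$ divides both factors by (5), so $(t+C)^{\circ2}$ divides $t$. Iterating, the $2^j$-th power of $w=q+jC$ divides $q$. Note that $w>\max(p,t_1)$.

Since $q\notin G$, fact (a) puts the first $2^j$ powers of $w$ outside $G$. By (b), none of them divides an earlier one. They are therefore distinct and, by (5), none of them is an integer at least $w+\delta^2$. Counting the remaining elements of $M$ gives
$$2^j\le q+jC+\delta^2+1,$$
which fails for large $j$. $\square$

### 3.2 Monotone operators

For monotone operators, we can describe the vertex under every load, sharp or not. The absorption argument in Step 3 below is familiar from the theory of idempotent operators on chains [7].

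**Theorem 2.** *Let $u$ be a live internal vertex of a persistent filter, with a non-decreasing operator. If $u$ is not a sum vertex, then $\omega_u$ is either the minimum or the maximum of its live children of scope $S_u$.*

*Proof.* By Lemma 1 and Theorem 1, some live child, say child 1, has scope $S$. If $k=1$, then $h_u$ is a function of $h_1$, and shifts increase both by the same amount. So $h_u-h_1$ is constant and $u$ is a sum vertex. Hence $k\ge2$. Note also that the powers of any element form a monotone sequence.

*Step 1: removing $\infty$.* If $t\circ t=\infty$ for an integer $t$, the product of the live children is $\infty$ after every large uniform shift. Then $h_u$ does not grow under these shifts, which is false. So $\mathbb N$ is closed under $\circ$.

Suppose that $\kappa=\infty$. Then $\infty\circ\infty$ bounds $h_u$, so it equals $\infty$. Every large integer $t$ is a value of $h_u$, and therefore satisfies $\infty\circ t=t$. Let $P$ be the product of the live children, so that $h_u=\infty\circ P$. By monotonicity, $P$ is large when $h_u$ is, and then $h_u=P$. Thus an infinite $\kappa$ may be dropped whenever $h_u$ is large enough.

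Consider the loads at which $h_u$ is this large and all live children exceed $\kappa$, if $\kappa$ is finite. Each gives a *row*
$$m=a_1\circ\dots\circ a_r.$$
Here $m=h_u(c)$, and the $a_j$ are the values of the live children, followed by $\kappa$ if it is finite. Every load gives a row after a large uniform shift, and shifts of rows are rows.

A *top shift* is a shift by $1$ of one variable in the scope of a largest argument. It increases $m$ and $\max a_j$ by exactly $1$, and each argument by at most $1$.

*Step 2: there are infinitely many idempotents.* Suppose that no integer $t\ge g$ is idempotent. If $t\circ t>t$ for such a $t$, then $(t+1)\circ(t+1)\ge t+1$, and this inequality is strict too. After increasing $g$, we are in one of two cases.

In the first case, $t\circ t<t$ for all $t\ge g$. Top shifts of a fixed row give a constant $C$ such that $t\circ t\ge t^{\circ r}\ge t-C$ for all large $t$. Thus $t^{\circ2^j}\ge t-jC\ge g$ when $t$ is large in terms of $j$. But the powers of $t$ decrease strictly until they reach an idempotent, so $t^{\circ2^j}\le t-2^j+1$. This is a contradiction for large $j$.

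In the second case, $t\circ t>t$ for all $t\ge g$, and the powers of $g$ increase strictly. Fix a row. The difference $C=m-a_1$ is invariant under shifts. The product $w=a_2\circ\dots\circ a_r$ tends to infinity under uniform shifts. Indeed, the product of its live factors is eventually at least the smallest of them, and $t\mapsto\kappa\circ t$ is unbounded because $m$ is. Choose $\rho>\max(C,0)$ and shift until $w\ge g^{\circ\rho}$. Then shift one variable until $a_1=g^{\circ i}$ for some $i$. We obtain
$$a_1+C=m\ge g^{\circ(i+\rho)}\ge a_1+\rho,$$
again a contradiction.

*Step 3: minimum or maximum.* By Step 2, the powers of each integer $t$ are bounded, so they stabilize at an idempotent $\varepsilon(t)$. The map $\varepsilon$ is a non-decreasing, unbounded homomorphism. In every row,
$$\varepsilon(a_j)\circ\varepsilon(m)=\varepsilon(m)=\varepsilon(m)\circ\varepsilon(m).$$
By monotonicity,
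$$\varepsilon(t)\circ\varepsilon(m)=\varepsilon(m)\quad\text{whenever }t\text{ lies between }m\text{ and some }a_j.\tag{6}$$

Suppose that one row has $m>\min a_j$, and that one row, possibly the same, has $m<\max a_j$. Top shifts preserve both inequalities. Choose a large $t$ with $\varepsilon(t)\ne\varepsilon(t+1)$. Shift the first row to $m=t+1$ and the second to $m=t$. By (6), $\varepsilon(t)\circ\varepsilon(t+1)$ equals both $\varepsilon(t+1)$ and $\varepsilon(t)$, a contradiction. Two possibilities remain.

- *Every row has $m\ge\max a_j$.* Apply top shifts until $\max a_j$ is idempotent. Monotonicity then gives $m\le\max a_j$, so equality holds in every row. After a large uniform shift, only children of scope $S$ can attain the maximum. Undoing the shift shows that $h_u$ is their maximum under every load.
- *Every row has $m\le\min a_j$.* A large uniform shift shows that all arguments come from children of scope $S$. Shifting until $\min a_j$ is idempotent gives $m\ge\min a_j$. So $h_u$ is their minimum under every load.

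The limit described in Section 2.1 transfers these identities from $h_u$ to $\omega_u$. $\square$

## 4. DAG-Filtering with Max

Theorem 2 leaves one monotone aggregation that [1] does not use. Example 1 shows that it is not always persistent. We now give a setting in which it is.

**Definition 3.** A set of tuples is *isolated* if no two of its members differ in exactly one variable. A cost function is *isolated* if its tuples of non-zero cost form an isolated set.

Examples are a linear disequation with non-zero coefficients, and any cost function on Boolean variables that vanishes on the tuples of odd sum.

**Lemma 2.** *Let $V_1,\dots,V_k$ have the same scope and vanish outside a common isolated set $K$. Then $h_{\max_jV_j}=\max_jh_{V_j}$.*

*Proof.* We may assume that there are at least two tuples. Fix a load $c$. Let $p$ minimize $c$, and let $q$ minimize $c$ among the other tuples. We can choose $q$ to differ from $p$ in one variable, because resetting a variable to its value in $p$ does not increase the load.

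Let $V$ vanish outside $K$. If $p\notin K$, then $h_V(c)=c(p)$. If $p\in K$, then $q\notin K$, so
$$h_V(c)=\min\{c(p)+V(p),\ c(q)\}.$$
In both cases, $h_V(c)$ is a non-decreasing function of $V(p)$ alone, and such a function commutes with $\max$. $\square$

**Theorem 3.** *Let $W$ be an isolated cost function on $n$ variables with domains contained in $\{0,\dots,d-1\}$, where $d\ge2$. Suppose that a Boolean circuit of size $s$, over the inputs "$x_i=v$", computes whether $W=\infty$ and, if not, the $b$ bits of $W$. Then a persistent filter for $W$ of size $O(d(s+b)+nd^2)$, using only $\min$, $\max$ and $+$, can be built in polynomial time.*

*Proof.* For a set $C$ of tuples, let $[C]$ be the constraint that is $\infty$ on $C$ and $0$ elsewhere. Then
$$[C\cap C']=\min([C],[C']),\qquad[C\cup C']=\max([C],[C']).$$

For $0\le r<d$, let $K_r$ be the set of tuples whose sum is $r$ modulo $d$. Each $K_r$ is isolated. Dynamic programming on the residues of prefix sums gives all the $[K_r]$ by a min–sum filter of size $O(nd^2)$.

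Next, build the zero function on every prefix and every suffix of the variables. For a literal $L$ of the form $x_i=v$ or $x_i\ne v$, the function $[L]$ on the full scope is the sum of a prefix, a unary leaf and a suffix. One more $\min$ vertex gives $[K_r\cap L]$.

Push the negations of the circuit to its inputs, which at most doubles its size. For each $r$, replace the literal $L$ by $[K_r\cap L]$, conjunctions by $\min$ and disjunctions by $\max$. A gate that accepts a set $C$ becomes the vertex $[K_r\cap C]$. In particular, we obtain $[C_\infty]$ and $[C_0],\dots,[C_{b-1}]$, where these are the subsets of $K_r$ accepted by the outputs. Define
$$V_0=[C_\infty],\qquad V_{i+1}=\min\bigl(V_i+2^i,\ \max(V_i,[C_i])\bigr),$$
where $2^i$ is a constant leaf. The function $V_{i+1}$ equals $V_i+2^i$ on $C_i$ and $V_i$ elsewhere. So $V_b$ equals $W$ on $K_r$ and $0$ outside it. The root is the maximum of these $d$ functions.

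Every $\max$ vertex satisfies (1), since its children have equal scopes. Below the root, the children of a $\max$ vertex vanish outside one set $K_r$. The children of the root vanish wherever $W$ does. Lemma 2 therefore gives (2). $\square$

**Corollary 1.** *For an isolated global cost function, the following are equivalent: it has polynomial monotone persistent filters; it is tractable projection-safe; its value on a tuple is computable in polynomial time.*

*Proof.* The first property implies the second by (2). The second implies the third by heavily loading all values outside the tuple. The third implies the first by Theorem 3. $\square$

To compare with min–sum filters, we use DNNF circuits [6]. These are Boolean circuits with negations only at the inputs, in which the arguments of each conjunction depend on disjoint sets of variables. Bova, Capelli, Mengel and Slivovsky [4] give an infinite family of formulas, with $n$ variables and $O(n)$ clauses of the form $x\vee y$, whose DNNF size is $2^{\Omega(n)}$.

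**Theorem 4.** *For infinitely many $n$, some constraint on $n+1$ Boolean variables has a monotone persistent filter of size $O(n)$, while all its min–sum filters have size $2^{\Omega(n)}$.*

*Proof.* Take a formula $F(x_1,\dots,x_n)$ from [4]. Let $W$ forbid the tuples $(x_0,\dots,x_n)$ that have even sum and violate $F$. This constraint is isolated and has a circuit of size $O(n)$, so Theorem 3 gives the upper bound.

Consider a min–sum filter for $W$ of size $s$, and make its sums binary. For each vertex and each parity, create a gate that accepts the finite-cost tuples of that vertex with that parity. A leaf gives a literal or a constant. A minimum gives a disjunction. A sum gives a disjunction of two conjunctions, each with arguments on disjoint variables.

The even gate of the root is a DNNF of size $O(s)$ that accepts the even tuples satisfying $F$. In a DNNF, replacing both literals of $x_0$ by *true* quantifies $x_0$ existentially [6]. The result is a DNNF for $F$, so $s=2^{\Omega(n)}$. $\square$

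## 5. DAG-Filtering with a Non-Monotone Operator

We next show that monotonicity cannot be dropped from Theorem 2. Bitwise XOR, with $\infty$ absorbing, is associative and commutative. It can act as a selector because equal arguments cancel in pairs.

Call $V:\{0,1\}^n\to\{0,1\}$ *increasing* if it is non-decreasing in every variable. Given a load $c$, let $p$ be its least minimizer, so that $p_i=1$ iff $c_i(1)<c_i(0)$. Every other minimizer lies above $p$, and every non-minimizer has load at least $c(p)+1$. Hence, for increasing $V$,
$$h_V(c)=c(p)+V(p).\tag{7}$$

**Theorem 5.** *If an increasing $0/1$ cost function $W$ has a Boolean circuit of size $s$, then a persistent filter for $W$ of size $O(ns+n^3)$ can be built in polynomial time. It uses XOR at the root, and only $\min$, $\max$ and $+$ elsewhere.*

*Proof.* If a vertex and all its children carry increasing $0/1$ functions on the full scope, then (7) shows that (2) is just (1) at the tuple $p$. Variables and constants, viewed on the full scope, are sums of unary leaves. So any monotone Boolean circuit becomes a persistent filter when conjunctions are read as $\min$ and disjunctions as $\max$.

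We use the slice construction of Berkowitz [2]. Let $\theta_k$ be the function "at least $k$ variables equal $1$", and put
$$W_k=(W\wedge\theta_k)\vee\theta_{k+1}\qquad(0\le k\le n).$$
Push the negations of the circuit for $W$ to its inputs. Replace each $\neg x_i$ by "at least $k$ of the other variables equal $1$". This does not change the output on tuples with exactly $k$ ones, so it gives a monotone circuit for $W_k$. All the threshold functions needed can be computed together by a monotone circuit of size $O(n^3)$.

Give the root the $2n+1$ children $W_0,\dots,W_n,\theta_1,\dots,\theta_n$. On a tuple $\ell$ with $w$ ones, exactly $2w+W(\ell)$ of them equal $1$. The XOR of an odd number of elements of $\{t,t+1\}$ is $t+1$ if $t+1$ occurs an odd number of times, and is $t$ otherwise. Taking $t=c(\ell)$ proves (1), and (2) follows. $\square$

So an increasing $0/1$ global cost function has polynomial persistent filters iff it can be evaluated in polynomial time. Monotone filters, like the decompositions studied in [3], are instead limited by monotone circuit complexity. Tardos [14] gives a family of increasing Boolean functions that is computable in polynomial time but needs monotone circuits of size $2^{n^{\Omega(1)}}$.

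**Theorem 6.** *The functions of Tardos, viewed as $0/1$ cost functions, have polynomial persistent filters. Their monotone persistent filters have size $2^{n^{\Omega(1)}}$.*

*Proof.* The upper bound is Theorem 5. For the lower bound, take a monotone persistent filter of size $s$ for an increasing $0/1$ function $W$. For $y\in\{0,1\}^n$, let $c^y_i(0)=y_i$ and $c^y_i(1)=0$. By (7), $h_W(c^y)=W(y)$.

At a live vertex, $h_u(c^y)$ lies between $h_u(0)$ and $h_u(0)+n$. So at most $n$ of the predicates "$h_u(c^y)\ge t$" are non-constant. At a leaf, they are constants or variables $y_i$.

By Theorem 2, every live internal vertex is a minimum, a maximum or a sum vertex. In the first two cases, its predicates are conjunctions or disjunctions of those of its children. In the third, each binary addition takes $O(n^2)$ monotone gates. Thus $W$ has a monotone circuit of size $O(n^2s)$. $\square$

## 6. A Projection-Safe Constraint without Polynomial Filters

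Consider the hard AllDifferent constraint on $n$ variables with domain $\{1,\dots,n\}$. Minimizing it under a load is the assignment problem, so it is tractable projection-safe by the flow-based approach of Lee and Leung [11].

We say that a sum vertex with $k$ live children performs $k-1$ *additions*. Addition $i$ joins the scope $S_1\cup\dots\cup S_i$ to the scope $S_{i+1}$. The number of additions in a filter is at most its size.

We follow the weighting method of Jerrum and Snir [9]. Their proof relies on exchanging parts of two solutions at a common gate to obtain another solution, which is no longer valid with general selectors. We replace this exchange by Theorem 1 and by the fact that lexicographic optima depend only on the relative order of the variables. This use of order-invariance is in the spirit of [12]. The next inequality underlies the count in [9], and we verify it for completeness.

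**Lemma 3.** *Let $Q(k)=\sum_{0\le i<k}\binom{n-1}{i}$. If $r,s\ge1$ and $q=n-r-s\ge0$, then*
$$Q(r+s)-Q(r)-Q(s)+1\le\frac{(n-1)!}{r!\,s!\,q!}.$$

*Proof.* Call the two sides $D$ and $R$. Since $Q(r+s)=2^{n-1}-Q(q)$, both are symmetric in $r,s,q$. Rename these so that $s\le r\le q$, where now $s$ may be zero.

If $s=0$, then $D=1\le\binom nr/n=R$. If $s=1$, then $D=\binom{n-1}r=R$. If $s\ge2$, then
$$\frac DR\le\sum_{j=0}^{s-1}\frac{s!\,r!\,q!}{(r+j)!\,(q+s-1-j)!}.$$
For $s\ge4$, the sum is at most $s\cdot s!/(s+1)^{s-1}<1$. For $s=3$, it is at most $6/20+6/16+6/20<1$. For $s=2$, it equals $2/(q+1)+2/(r+1)$, which is at most $1$ unless $r=2$ and $q\in\{2,3,4\}$. In these three cases, $(D,R)$ is $(15,15)$, $(29,30)$ and $(49,52.5)$. $\square$

**Theorem 7.** *Every persistent filter for the hard AllDifferent constraint on $n$ variables and $n$ values performs at least $n(2^{n-1}-1)$ additions, whatever its operators. A min–sum filter attains this bound.*

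*Proof.* Let $\pi$ be a bijection from the variables to $\{1,\dots,n\}$, and apply the load $c^\pi$ of Lemma 1. The optimal tuple of the root is $\pi$ itself.

Descend from the root, using Theorem 1. At a sum vertex, visit all live children. At any other internal vertex, visit one live child with the same scope and the same optimal tuple. Every visited vertex $u$ then has optimal tuple $\pi[S_u]$. The additions encountered are distinct, and they form a binary tree $\mathcal T_\pi$ whose leaves are the $n$ variables.

Fix an addition that joins scopes $A$ and $A'$, of sizes $r$ and $s$. The optimal tuple of a child under $c^\pi$ depends only on the order that $\pi$ induces on its scope. So if the addition occurs in $\mathcal T_\pi$, the order induced on $A$ determines $\pi[A]$, and the order induced on $A'$ determines $\pi[A']$. The addition therefore occurs in at most $r!\,s!\,(n-r-s)!$ of the trees. Give it the reciprocal of this number as its weight. The total weight of all $n!$ trees is then at most the number of additions.

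Now sum Lemma 3 over the $n-1$ additions of one tree. The left sides telescope to
$$Q(n)-nQ(1)+(n-1)=2^{n-1}-1.$$
So each tree has weight at least $(2^{n-1}-1)/(n-1)!$. Multiplying by $n!$ proves the lower bound.

For the upper bound, use the usual dynamic program over subsets. For each non-empty $U\subseteq\{1,\dots,n\}$, a vertex requires $x_1,\dots,x_{|U|}$ to take exactly the values in $U$. If $|U|=1$, this vertex is a leaf. Otherwise it is the minimum, over $v\in U$, of the vertex for $U\setminus\{v\}$ plus a leaf requiring $x_{|U|}=v$. This takes $\sum_{k\ge2}k\binom nk=n(2^{n-1}-1)$ additions. $\square$

**Corollary 2.** *With integer costs and $\top=\infty$, each of the following classes of global cost functions is strictly contained in the next:*

1. *those with polynomial min–sum filters;*
2. *those with polynomial monotone persistent filters;*
3. *those with polynomial persistent filters;*
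4. *the tractable projection-safe ones.*

*Proof.* The inclusions follow from Section 2. They are strict by Theorems 4, 6 and 7, respectively. $\square$

## 7. Conclusion

For persistent filters over the integers with $\top=\infty$, an arbitrary associative and commutative operator can only add or select, and a monotone one can only add, minimize or maximize. Selection is nevertheless powerful. With $\max$, polynomial filters capture all tractable projection-safe functions that are isolated. With XOR, they also capture all those that are increasing and $0/1$-valued. They do not capture AllDifferent, so flow-based propagation cannot in general be replaced by persistent DAG-filtering. None of these separations relies on a complexity assumption.

Our classification uses arbitrarily large integer loads, so it does not cover a finite $\top$ or rational costs. The proof of Theorem 7 also uses the fact that violations cost $\infty$. Whether soft variants of AllDifferent with unit violation costs have polynomial persistent filters with non-monotone operators remains to be determined.
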